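# A SECOND-MOMENT PROOF OF THE SMOOTH BACKFITTING EXPANSION FOR ERRORS-IN-VARIABLES ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Park (2018) gave a uniform stochastic expansion of the smooth backfitting estimator in an additive model whose covariates are observed with independent, ordinary smooth errors. We give a short proof that uses second moments and the inversion of one integral operator. It needs no exponential inequality, symmetrization or chaining. The kernel has to be corrected first. As printed, it lacks the normalization property claimed for it, and we show by an example that the expansion then fails. We restore normalization by redefining one weight function outside the support of the covariates. For the corrected kernel we prove the expansion under the smoothness and bandwidth conditions of Han and Park, with a sharper remainder bound. Under their moment condition and for their choices of bandwidth, Bernstein's inequality then gives their uniform rates of convergence.

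*MSC2020 subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Additive regression, smooth backfitting, errors-in-variables, deconvolution, Fredholm alternative.

## 1. Introduction

We consider the additive regression model

$$Y=f_0+f_1(X_1)+\cdots+f_d(X_d)+\varepsilon, \tag{1.1}$$

where $\mathbb E(\varepsilon\mid\mathbf X)=0$, $\mathbb Ef_j(X_j)=0$, and the covariates are seen only through $Z_j=X_j+U_j$. The errors $U_j$ are independent of one another and of $(\mathbf X,Y)$. Their characteristic functions are known and decay no faster than $|t|^{-\beta}$. Han and Park [3] adapted the smooth backfitting (SBF) method of [7] to this problem. Their main result, Theorem 3.4, expands each component estimator uniformly on $[0,1]$ for smooth $f_j$, a smooth positive design density, and bandwidths of order $h$ with $nh^{3+4\beta}/\log n$ bounded away from zero. Their Corollary 3.5 turns the expansion into rates of convergence.

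The hard part is to control the noise that backfitting passes from one component to the others. The estimator solves a linear equation $(I+\hat Q)\hat f=\hat m-\bar Y$. Its leading stochastic term $\xi$ has pointwise size at most $s_n$, a sequence defined in Section 3, and the theorem requires

$$\|\hat Q\xi\|_\infty=o_p\big(s_n\sqrt{\log n}\big).$$

Since $\hat Q$ and $\xi$ come from the same data, [3] places the estimated integral kernel in a function class and applies symmetrization and chaining. That proof also relies on three lemmas and three further estimates from a supplement.

We replace this argument by the Cauchy–Schwarz inequality:

$$\|\hat Q\xi\|_\infty\le O_p(1)\,\|\xi\|_2=O_p(s_n). \tag{1.2}$$

The inequality holds sample by sample, so the dependence between $\hat Q$ and $\xi$ is irrelevant. The $L_2$ norm of $\xi$ carries no logarithm, so (1.2) is more than enough. Consistency of $\hat Q$ also follows from second moments, through Sobolev's inequality. This needs $nh^{3+4\beta}\to\infty$, which the theorem already assumes. Finally, we build the identifiability constraints into $\hat Q$ and verify the bias terms by substitution. No series of iterated projections has to be followed, and no constants have to be identified afterwards.

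The statement in [3] needs one repair. Its Theorem 2.1 asserts that the kernel integrates to one, and its proof of the expansion depends on this. The kernel as printed does not integrate to one, and Proposition 3.6 below shows that the expansion and the rates are false for it. **We therefore prove the theorem for a corrected kernel**, which has the properties asserted in [3]. The simplification does not come from the correction: every property that we use, except normalization, also holds for the printed kernel. We also supply bandwidth restrictions that are missing from the auxiliary Theorem 3.3 of [3]. They are not needed for the expansion, and the bandwidths of Corollary 3.5 satisfy them.

Several of our tools are known. Passing from $L_2$ bounds to uniform bounds through the backfitting operator goes back to [7]. SBF is treated as an integral equation of the second kind in [8], and the operator is inverted in the supremum norm in [10]. A simplified theory for error-free covariates is given in [4]. Sobolev's inequality and the use of rank-one terms to absorb constraints are standard. The Plancherel calculation in Lemma 4.1(b) follows Section 5.1 of [3], and its threshold $\beta=1/2$ also appears in [2]. Related work treats partially linear additive models [6], a different two-stage estimator [1], and vanishing measurement errors [5]. We know of no other proof of the expansion, and of no earlier report of the defect in the kernel.

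## 2. Methodology

We observe $n$ independent copies of $(\mathbf Z,Y)$. The vector $\mathbf X$ has a density $p$ on $[0,1]^d$, with marginals $p_j$ and $p_{jk}$. We assume that $U_1,\dots,U_d$ and $(\mathbf X,Y)$ are mutually independent, as is done, partly tacitly, in Section 5.1 of [3].

We write $\mathbb P_n$ for the sample average, $\langle g,\psi\rangle=\int_0^1g\psi$, and $\phi_g(t)=\int e^{itv}g(v)\,dv$. The norm of a $d$-tuple of functions is the largest norm of its components. All bandwidths are at most $1/4$. Constants $C$ do not depend on $n$, on the bandwidths, or on the points at which functions are evaluated.

### 2.1. Deconvolution normalized kernels

We drop the index $j$ in this subsection. Let $K$ be a symmetric density supported on $[-1,1]$, and put $K_h=K(\cdot/h)/h$. We label conditions as in [3].

**(D1)** $|\phi_U(t)|\ge c(1+|t|)^{-\beta}$ for all $t$, where $c>0$, $\beta\ge0$, and $\phi_U$ is the characteristic function of $U$.

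**(K1)** For some $\gamma\ge\beta$, $K$ has $\lfloor\gamma\rfloor+1$ continuous derivatives on $[-1,1]$, and $K^{(\ell)}(\pm1)=0$ for $0\le\ell\le\lfloor\gamma\rfloor$.

**(D3)** $\int|t|^\gamma|\phi_K(t)|\,dt<\infty$.

Put $M_h(t)=\phi_K(ht)/\phi_U(t)$. Integration by parts gives $|\phi_K(t)|\le C(1+|t|)^{-\beta}$. Together with (D1) and (D3), this yields

$$|M_h(t)|\le C\min(1+|t|,\,h^{-1})^\beta,\qquad \int|M_h(t)|\,dt\le Ch^{-1-\beta}. \tag{2.1}$$

The deconvolution kernel of [9] is $K_h^D(s)=(2\pi)^{-1}\int e^{-its}M_h(t)\,dt$. By Fourier inversion,

$$\mathbb EK_h^D(v-u-U)=K_h(v-u). \tag{2.2}$$

For $x,v\in[0,1]$, define

$$w_h(v)=\int_0^1K_h(t-v)\,dt,\qquad \tilde K_h(x,v)=K_h(x-v)/w_h(v).$$

Then $1/2\le w_h\le1$, $w_h=1$ on $[h,1-h]$, and $\int_0^1\tilde K_h(x,v)\,dx=1$.

In [3], $\tilde K_h(x,v)$ is set to zero for $v\notin[0,1]$. By Fubini's theorem, the kernel (2.11) of that paper equals

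$$K_h^\circ(x,z)=\int_0^1\tilde K_h(x,v)K_h^D(v-z)\,dv. \tag{2.3}$$

This kernel is not normalized. By (2.2), the conditional mean of $\int_0^1K_h^\circ(x,Z)\,dx$ given $X=u$ is $w_h(u)$, and $w_h(0)=1/2$. The error is in (2.13) of [3], which uses $\int_0^1\tilde K_h(x,v)\,dx=1$ for values of $v$ outside $[0,1]$.

To make that step valid, let $J=[-h,1+h]$ and let $\bar v$ be the point of $[0,1]$ nearest to $v$. We continue $\tilde K_h(x,v)$ as $\tilde K_h(x,\bar v)$ on $J$ and as $1$ outside $J$. Since deconvolution leaves constants unchanged, the construction of [3] now gives

$$\tilde K_h^\star(x,z)=1+\int_J\{\tilde K_h(x,\bar v)-1\}K_h^D(v-z)\,dv. \tag{2.4}$$

This is the only change that we make to the estimator. The smoothed kernel, written $\tilde K_h(x,\cdot)*K_h(u)$ in [3], becomes

$$L_h(x,u)=\int_J\tilde K_h(x,\bar v)K_h(v-u)\,dv,\qquad x,u\in[0,1].$$

**THEOREM 2.1.** *Assume (D1), (K1) and (D3). For $x,u\in[0,1]$ and $z\in\mathbb R$:*

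(i) $\int_0^1\tilde K_h^\star(x,z)\,dx=1$.

(ii) $\mathbb E\{\tilde K_h^\star(x,Z)\mid X=u\}=L_h(x,u)$.

(iii) *$L_h$ is nonnegative and Lipschitz in $x$, with $L_h+h|\partial_xL_h|\le Ch^{-1}1\{|x-u|\le2h\}$ and $\int_0^1L_h(x,u)\,du\ge1/2$. If $x\in[2h,1-2h]$, then $L_h(x,u)=(K*K)_h(x-u)$.*

*Parts (ii) and (iii) also hold for $K_h^\circ$, with $L_h^\circ(x,u)=\int_0^1\tilde K_h(x,v)K_h(v-u)\,dv$ in place of $L_h$.*

PROOF. For (i), integrate (2.4) over $x$. For (ii), use (2.2) and $\int_JK_h(v-u)\,dv=1$.

The upper bound in (iii) holds because $K$ is bounded and Lipschitz, $w_h\ge1/2$, and $|\bar v-u|\le|v-u|$. For the lower bound, discarding $v\notin[0,1]$ leaves $\int_0^1\tilde K_h(x,v)w_h(v)\,dv=w_h(x)\ge1/2$. If $x\in[2h,1-2h]$, then $\tilde K_h(x,\bar v)=K_h(x-v)$ for all $v$, since both sides vanish unless $v\in[h,1-h]$. The same arguments give (ii) and (iii) for $K_h^\circ$. □

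### 2.2. Smooth backfitting estimation with $\tilde K_h^\star$

Write $\kappa_j(x)=\tilde K_{h_j}^\star(x,Z_j)$ and $L_j=L_{h_j}$. Define

$$\hat p_j(x)=\mathbb P_n\kappa_j(x),\qquad \hat p_{jk}(x,y)=\mathbb P_n\{\kappa_j(x)\kappa_k(y)\},\qquad \hat m_j(x)=\frac{\mathbb P_n\{\kappa_j(x)Y\}}{\hat p_j(x)}.$$

The SBF estimator $\hat f=(\hat f_1,\dots,\hat f_d)$ solves

$$\hat f_j(x)=\hat m_j(x)-\bar Y-\sum_{k\ne j}\int_0^1\hat f_k(y)\frac{\hat p_{jk}(x,y)}{\hat p_j(x)}\,dy,\qquad 1\le j\le d, \tag{2.5}$$

subject to $\langle\hat f_j,\hat p_j\rangle=0$ for all $j$.

We combine the equations and the constraints as follows. Let $\mathcal C$ be the space of $d$-tuples of continuous functions on $[0,1]$, with the supremum norm. On the event that all $\hat p_j$ are positive, put

$$\hat q_{jk}(x,y)=\begin{cases}\hat p_{jk}(x,y)/\hat p_j(x),&k\ne j,\\ \hat p_j(y),&k=j,\end{cases}\qquad (\hat Qg)_j(x)=\sum_{k=1}^d\langle\hat q_{jk}(x,\cdot),g_k\rangle.$$

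Theorem 2.1(i) gives $\langle\hat m_j-\bar Y,\hat p_j\rangle=0$ and

$$\langle g_j+(\hat Qg)_j,\hat p_j\rangle=\langle g_j,\hat p_j\rangle+\sum_{k=1}^d\langle g_k,\hat p_k\rangle. \tag{2.6}$$

If the right-hand side of (2.6) is zero for every $j$, then every $\langle g_j,\hat p_j\rangle$ is zero. Hence (2.5) together with its constraints is equivalent to

$$(I+\hat Q)\hat f=\hat m-\bar Y. \tag{2.7}$$

## 3. Theoretical properties

We assume (K1), (D3), and (D1) for every $U_j$, together with the following conditions.

**(K2)** On $[0,1]^d$, $p$ is bounded away from zero and infinity. The densities $p$, $p_j$ and $p_{jk}$ are continuously differentiable.

**(K3)** Each $\mathbb E(Y^2\mid X_j=\cdot)$ is bounded, and $\mathbb E|Y|^\alpha<\infty$ for some $\alpha>5/2$.

**(K4)** Each $f_j$ has two continuous derivatives on $[0,1]$.

All of these are implied by the conditions of [3]. We do not need its condition (D2) or its upper bound on $|\phi_{U_j}|$. In particular, errors of unequal smoothness are covered by taking the largest $\beta$.

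Let $I_{0j}=[2h_j,1-2h_j]$, and define

$$\mu_{\ell,j}(x)=h_j^{-\ell}\int_0^1(u-x)^\ell L_j(x,u)\,du,\qquad \mu_2=\int u^2(K*K)(u)\,du.$$

By Theorem 2.1(iii), these functions are uniformly bounded for each $\ell$, and $\mu_{0,j}\ge1/2$. On $I_{0j}$ we have $(\mu_{0,j},\mu_{1,j},\mu_{2,j})=(1,0,\mu_2)$. Finally, put

$$\tau(h)=\begin{cases}1,&\beta<1/2,\\ \sqrt{\log(1/h)},&\beta=1/2,\\ h^{1/2-\beta},&\beta>1/2,\end{cases}\qquad s_n=\frac{\tau(h)}{\sqrt{nh^{1+2\beta}}}.$$

In every case $\tau(h)\ge\max(1,h^{1/2-\beta})$.

### 3.1. Consistency of backfitting operators

Define $q_{jk}$ and $Q$ like $\hat q_{jk}$ and $\hat Q$, using the true densities.

**PROPOSITION 3.1.** *Under (K2), $I+Q$ has a bounded inverse on $\mathcal C$.*

**PROPOSITION 3.2.** *Assume (D1), (D3), (K1) and (K2). If $h_j\asymp h\to0$ and $nh^{3+4\beta}\to\infty$, then*

$$\|\hat p_j-\mu_{0,j}p_j\|_\infty=o_p(1),\qquad \sup_{\|g\|_2\le1}\|(\hat Q-Q)g\|_\infty=o_p(1). \tag{3.1}$$

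*With probability tending to one, $I+\hat Q$ is invertible on $\mathcal C$ and its inverse has norm at most $C$. In particular, $\hat f$ exists and is unique.*

### 3.2. Asymptotic properties of component estimators

We first introduce the stochastic terms. Let

$$V_k=\int_0^1\kappa_k(y)\{f_k(X_k)-f_k(y)\}\,dy,\qquad \tilde V_k=V_k-\mathbb E(V_k\mid X_k),$$

and define

$$\begin{aligned}N_j^A(x)&=\kappa_j(x)\varepsilon,\\ N_j^B(x)&=\{\kappa_j(x)-L_j(x,X_j)\}\{f_j(X_j)-f_j(x)\},\\ N_{jk}^C(x)&=\kappa_j(x)\tilde V_k,\qquad k\ne j.\end{aligned}$$

The three stochastic terms of [3] are

$$\hat\delta_j^A=\frac{\mathbb P_nN_j^A}{\hat p_j},\qquad \hat\delta_{2j}^B=\frac{\mathbb P_nN_j^B}{\hat p_j},\qquad \hat\delta_{2j}^C=\sum_{k\ne j}\frac{\mathbb P_nN_{jk}^C}{\hat p_j}.$$

**THEOREM 3.3.** *Assume (D1), (D3) and (K1)–(K4). Let $h_j\asymp n^{-c_j}$, where $0<c_j<\min\{1/(1+2\beta),\,1-2/\alpha\}$ for all $j$. Then*

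$$\|\hat\delta_j^A\|_\infty+\|\hat\delta_{2j}^B\|_\infty=O_p\Bigg(\sqrt{\frac{\log n}{nh_j^{1+2\beta}}}\Bigg),\qquad \|\hat\delta_{2j}^C\|_\infty=O_p\Bigg(\sqrt{\frac{\log n}{nh_j^{1+2\beta}}}\sum_{k\ne j}\tau(h_k)\Bigg).$$

The restrictions on $c_j$ are not stated in [3]. The first says that the bound for $\hat\delta_j^A$ tends to zero. The second keeps the largest single residual from exceeding that bound.

For the bias, define

$$\Lambda_j(x)=\frac{\mu_2}{p_j(x)}\Big\{h_j^2f_j'(x)p_j'(x)+\sum_{k\ne j}h_k^2\int_0^1f_k'(y)\,\partial_yp_{jk}(x,y)\,dy\Big\}$$

and $a_j=\mu_2h_j^2\langle f_j',p_j'\rangle$. In the notation of [3], $\Lambda_j=\pi_j\Delta_{n,f}$. Equations (3.6) and (3.7) of that paper define $\Delta_j$ by requiring that $\theta_j=h_j^2\Delta_j$ solve

$$\theta_j(x)+\sum_{k\ne j}\langle q_{jk}(x,\cdot),\theta_k\rangle=\Lambda_j(x),\qquad \langle\theta_j,p_j\rangle=a_j.$$

Since $\langle\Lambda_j,p_j\rangle=\sum_ka_k$, the population version of (2.6) shows that this system is equivalent to

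$$(I+Q)\theta=\Lambda+a. \tag{3.2}$$

By Proposition 3.1, the solution is unique, and $\|\theta\|_\infty=O(h^2)$ when $h_j\asymp h$.

**THEOREM 3.4.** *Assume (D1), (D3), (K1), (K2), (K4), and that each $\mathbb E(Y^2\mid X_j=\cdot)$ is bounded. Let $h_j\asymp h\to0$ and $nh^{3+4\beta}\to\infty$. Then the estimator based on the kernel (2.4) satisfies*

$$\hat f_j=f_j+\hat\delta_j^A+\hat\delta_{2j}^B+\hat\delta_{2j}^C+h_j\frac{\mu_{1,j}}{\mu_{0,j}}f_j'+\frac12\mu_2h_j^2f_j''+h_j^2\Delta_j+r_{n,j},\qquad 1\le j\le d,$$

*where*

$$\sup_{x\in I_{0j}}|r_{n,j}(x)|=o_p(h^2)+O_p(s_n),\qquad \sup_{x\in[0,1]}|r_{n,j}(x)|=O_p(h^2+s_n). \tag{3.3}$$

The bounds in (3.8) of [3] are $o_p(h^2+s_n\sqrt{\log n})$ in the interior and $O_p(h^2)+o_p(s_n\sqrt{\log n})$ on $[0,1]$. Both follow from (3.3).

**COROLLARY 3.5.** *Assume (D1), (D3) and (K1)–(K4), and use the kernel (2.4). For bandwidths of the orders below, $\sup|\hat f_j-f_j|$ has the following orders in probability.*

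| | Order of $h_j$ | On $I_{0j}$ | On $[0,1]\setminus I_{0j}$ |
|---|---|---|---|
| $\beta<1/2$ | $n^{-1/(5+2\beta)}$ | $n^{-2/(5+2\beta)}\sqrt{\log n}$ | $n^{-1/(5+2\beta)}$ |
| $\beta=1/2$ | $n^{-1/6}$ | $n^{-1/3}\log n$ | $n^{-1/6}$ |
| $\beta>1/2$ | $n^{-1/(4+4\beta)}$ | $n^{-1/(2+2\beta)}\sqrt{\log n}$ | $n^{-1/(4+4\beta)}$ |

The last result shows that a correction of the kernel is necessary. It is not used in the other proofs.

**PROPOSITION 3.6.** *Assume (D1), (D3) and (K1). Let $d=2$, $p(x,y)=1+\frac12\cos(2\pi x)\cos(2\pi y)$ and $Y=\cos(2\pi X_2)$. Take $h_1=h_2=h$ as in Corollary 3.5. If the printed kernel (2.3) is used, then no sequence of solutions of (2.5) satisfies*

$$\|\hat f_1-f_1\|_2+\|\hat f_2-f_2\|_2=o_p(h). \tag{3.4}$$

*For that kernel, the conclusions of Theorem 3.4 and Corollary 3.5 of [3] both fail.*

With Laplace errors and $K(s)\propto(1-s^2)^4$, for instance, this example meets every condition of [3].

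## 4. Proofs of theorems

We start with two lemmas. The first contains all the Fourier analysis that we need.

**LEMMA 4.1.** *Assume (D1), (D3), (K1) and (K2). Fix $j$, and write $\kappa=\kappa_j$ and $h=h_j$.*

(a) *The function $\kappa$ is Lipschitz, and*

$$\mathbb E\{\kappa(x)^2+h^2\kappa'(x)^2\}\le Ch^{-1-2\beta},\qquad |\kappa(x)|+h|\kappa'(x)|\le Ch^{-1-\beta}.$$

(b) *For each fixed Lipschitz function $\psi$,*

$$\mathbb E\langle\kappa,\psi\rangle^2\le C\tau(h)^2,\qquad |\langle\kappa,\psi\rangle|\le Ch^{-\beta}\log(1/h).$$

*The same bounds hold for $K_h^\circ$.*

PROOF. For bounded $g$ of compact support, put

$$Dg=\int g(v)K_h^D(v-Z_j)\,dv=\frac1{2\pi}\int e^{itZ_j}\phi_g(-t)M_h(t)\,dt.$$

The density of $Z_j$ is bounded by $\|p_j\|_\infty$. Hence Plancherel's identity and (2.1) give

$$\begin{aligned}\mathbb E(Dg)^2&\le C\int|\phi_gM_h|^2\le Ch^{-2\beta}\|g\|_{L_2(\mathbb R)}^2,\\ |Dg|&\le\int|\phi_gM_h|\le Ch^{-1-\beta}\|g\|_{L_1(\mathbb R)}.\end{aligned} \tag{4.1}$$

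Let $g_x(v)=\{\tilde K_h(x,\bar v)-1\}1_J(v)$. Then $\kappa(x)=1+Dg_x$ and $\kappa'(x)=D(\partial_xg_x)$. Moreover,

$$|g_x(v)|+h|\partial_xg_x(v)|\le1_J(v)+Ch^{-1}1\{|v-x|\le2h\}.$$

The right-hand side has $L_1$ norm $O(1)$ and squared $L_2$ norm $O(h^{-1})$, so (4.1) proves (a).

For (b), recall that $\tilde K_h(\cdot,\bar v)$ is a density supported within distance $h$ of $\bar v$. Therefore

$$\langle\kappa,\psi\rangle=\langle1,\psi\rangle+Dg+D\tilde g,\qquad g(v)=\{\psi(\bar v)-\langle1,\psi\rangle\}1_J(v),\qquad |\tilde g|\le Ch1_J.$$

By (4.1), $D\tilde g$ obeys both required bounds. The function $g$ has bounded $L_1$ norm and bounded total variation, so $|\phi_g(t)|\le C/(1+|t|)$. We split the integrals in (4.1) at $1+|t|=1/h$ and apply (2.1). This gives

$$\mathbb E(Dg)^2\le C\int_1^{1/h}s^{2\beta-2}\,ds+Ch^{1-2\beta}\le C\tau(h)^2$$

and

$$|Dg|\le Ch^{-\beta}\log(1/h)+h\int|M_h|\le Ch^{-\beta}\log(1/h).$$

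For $K_h^\circ$, replace $J$ by $[0,1]$ and omit the constants $1$ and $\langle1,\psi\rangle$. □

**LEMMA 4.2.** *Let $G$ be a random Lipschitz function on $[0,1]$ determined by $(\mathbf X,\mathbf U,Y)$. For $0<h\le1$,*

$$\mathbb E\|(\mathbb P_n-\mathbb E)G\|_\infty^2\le\frac2{nh}\,\mathbb E\big(\|G\|_2^2+h^2\|G'\|_2^2\big).$$

PROOF. For a Lipschitz function $g$ we have $g(x)^2\le g(y)^2+2\|g\|_2\|g'\|_2$. Integration over $y$ gives

$$\|g\|_\infty^2\le2h^{-1}\big(\|g\|_2^2+h^2\|g'\|_2^2\big).$$

Apply this to $g=(\mathbb P_n-\mathbb E)G$, and use the formula for the variance of a sample mean at each $x$. □

We record three consequences of the lemmas. For $k\ne j$, (K2) gives $p_{jk}\le Cp_jp_k$. So the joint law of $(X_j,U_j)$ and $(X_k,U_k)$ is at most $C$ times the product of their laws. If $W$ is a constant or a function of $(X_k,U_k)$, Lemmas 4.1(a) and 4.2 therefore yield

$$\mathbb E\{\kappa_j(x)W\}^2\le\frac{C\,\mathbb EW^2}{h_j^{1+2\beta}},\qquad \mathbb E\|(\mathbb P_n-\mathbb E)(\kappa_jW)\|_\infty^2\le\frac{C\,\mathbb EW^2}{nh_j^{2+2\beta}}. \tag{4.2}$$

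Next, $N_j^A(x)$ and $N_{jk}^C(x)$ have mean zero given $(\mathbf X,U_j)$, and $N_j^B(x)$ has mean zero given $X_j$. We have

$$\mathbb E(\varepsilon^2\mid X_j,U_j)\le\mathbb E(Y^2\mid X_j)\le C.$$

Lemma 4.1(b), with $\psi=1$ and $\psi=f_k$, gives $\mathbb E\tilde V_k^2\le C\tau(h_k)^2$. Hence

$$\mathbb EN_j^A(x)^2+\mathbb EN_j^B(x)^2\le Ch_j^{-1-2\beta},\qquad \mathbb EN_{jk}^C(x)^2\le Ch_j^{-1-2\beta}\tau(h_k)^2. \tag{4.3}$$

Finally, Theorem 2.1(ii), (iii) and (K2) give, uniformly in $x$ and $y$,

$$\begin{aligned}\mathbb E\hat p_j(x)&=\mu_{0,j}(x)p_j(x)+O(h_j),\\ \mathbb E\hat p_{jk}(x,y)&=\mu_{0,j}(x)\mu_{0,k}(y)p_{jk}(x,y)+O(h_j+h_k).\end{aligned} \tag{4.4}$$

### 4.1. Proofs of Propositions 3.1 and 3.2

The kernels $q_{jk}$ are continuous, so $Q$ is compact on $\mathcal C$ by the Arzelà–Ascoli theorem. The Fredholm alternative says that, for a compact operator $Q$ on a Banach space, $I+Q$ has a bounded inverse as soon as it is injective. Now

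$$\sum_j\langle g_j+(Qg)_j,\,g_jp_j\rangle=\mathbb E\Big\{\sum_jg_j(X_j)\Big\}^2+\sum_j\{\mathbb Eg_j(X_j)\}^2.$$

If $(I+Q)g=0$, both terms on the right vanish. Since $p>0$, the first term shows that $\sum_jg_j(x_j)=0$ on the cube, so every $g_j$ is constant. The second shows that these constants are zero. This proves Proposition 3.1.

The first claim in (3.1) follows from (4.4) and from (4.2) with $W=1$. For the second, apply (4.2) with $W=\kappa_k(y)$ and integrate over $y$:

$$\mathbb E\sup_x\|\hat p_{jk}(x,\cdot)-\mathbb E\hat p_{jk}(x,\cdot)\|_2^2\le\frac C{nh^{3+4\beta}}\to0.$$

Since $\|\mu_{0,k}-1\|_2=O(h^{1/2})$, (4.4) now gives

$$\sup_x\|\hat p_{jk}(x,\cdot)-\mu_{0,j}(x)p_{jk}(x,\cdot)\|_2=o_p(1).$$

When we divide by $\hat p_j(x)$, the factor $\mu_{0,j}(x)\ge1/2$ cancels. Also $\|\hat p_j-p_j\|_2=o_p(1)$. Thus

$$\sup_x\|\hat q_{jk}(x,\cdot)-q_{jk}(x,\cdot)\|_2=o_p(1)$$

for all $j$ and $k$, and the Cauchy–Schwarz inequality completes the proof of (3.1).

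As $\|g\|_2\le\|g\|_\infty$, the norm of $\hat Q-Q$ on $\mathcal C$ is $o_p(1)$. When it is at most $1/(2\|(I+Q)^{-1}\|)$, the operator $I+\hat Q$ has an inverse of norm at most $2\|(I+Q)^{-1}\|$. □

### 4.2. Proof of Theorem 3.3

We use Bernstein's inequality in the following form. The average of $n$ independent centered variables, bounded by $B$ and with variances at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2\sigma^2+2Bt/3)\}$.

Suppose that a random function $G$ has Lipschitz constant at most $n^A$ for a fixed $A>0$. Suppose also that, for some $\sigma\ge1$ and all $x$,

$$\mathbb EG(x)^2\le\sigma^2,\qquad |G(x)|\le\sigma\sqrt{n/\log n}. \tag{4.5}$$

At each $x$, the probability that $|(\mathbb P_n-\mathbb E)G(x)|$ exceeds $\lambda\sigma\sqrt{\log n/n}$ is at most $2n^{-\lambda^2/(2+4\lambda/3)}$. A union bound over a grid of mesh $n^{-A-1}$, with $\lambda$ large, gives

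$$\|(\mathbb P_n-\mathbb E)G\|_\infty=O_p\big(\sigma\sqrt{\log n/n}\big).$$

We apply this to four functions. Their Lipschitz constants grow polynomially by Lemma 4.1, and their second moments are bounded in (4.2) and (4.3).

For $G=\kappa_j$ and $G=N_j^B$, take $\sigma=Ch_j^{-1/2-\beta}$. Then $|G|\le C\sigma h_j^{-1/2}$, so (4.5) holds. With (4.4), the first choice shows that $\|1/\hat p_j\|_\infty=O_p(1)$. The second then gives the bound for $\hat\delta_{2j}^B$.

For $G=N_{jk}^C$, take $\sigma=Ch_j^{-1/2-\beta}\tau(h_k)$. Lemma 4.1 gives $|G|\le C\sigma h_j^{-1/2}h_k^{-\beta}\log n$. So (4.5) holds because $c_j+2\beta c_k<1$, and the bound for $\hat\delta_{2j}^C$ follows.

Lastly, let $t_n=(nh_j/\log n)^{1/2}$ and $G=N_j^A1\{|\varepsilon|\le t_n\}$. Then (4.5) holds with $\sigma=Ch_j^{-1/2-\beta}$. The probability that some residual in the sample is truncated is at most $nt_n^{-\alpha}\mathbb E|\varepsilon|^\alpha$, which tends to zero because $c_j<1-2/\alpha$. The truncation bias satisfies

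$$|\mathbb EG(x)|=\big|\mathbb E\big[L_j(x,X_j)\,\varepsilon\,1\{|\varepsilon|>t_n\}\big]\big|\le t_n^{-1}\mathbb E\{L_j(x,X_j)\varepsilon^2\}\le C\sqrt{\frac{\log n}{nh_j}}.$$

This gives the bound for $\hat\delta_j^A$. □

### 4.3. Proof of Theorem 3.4

This proof does not use Theorem 3.3. Put

$$\xi_j=\hat\delta_j^A+\hat\delta_{2j}^B+\hat\delta_{2j}^C,\qquad b_j=h_j\frac{\mu_{1,j}}{\mu_{0,j}}f_j'+\frac12\mu_2h_j^2f_j''.$$

Since $\mu_{1,j}$ vanishes on $I_{0j}$, we have $\|b_j\|_\infty\le Ch$ and $\|b_j\|_1\le Ch^2$. Proposition 3.2 gives $\|1/\hat p_j\|_\infty=O_p(1)$. Integrating the variance bounds (4.3) over $x$, we obtain

$$\|\xi\|_2=O_p(s_n). \tag{4.6}$$

*Step 1. Substitution.* Define

$$\begin{aligned}G_j(x)&=L_j(x,X_j)\{f_j(X_j)-f_j(x)\},\\ W_k&=\mathbb E(V_k\mid X_k)-\langle\kappa_k,b_k\rangle,\\ T_j&=G_j-b_j\kappa_j+\sum_{k\ne j}\kappa_jW_k,\\ S_j&=f_0-Y-\langle\kappa_j,f_j+b_j\rangle.\end{aligned}$$

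By (1.1) and (2.7), the $j$th component of $(I+\hat Q)(\hat f-f-b)$ at $x$ equals

$$\frac1{\hat p_j(x)}\mathbb P_n\Big(\kappa_j(x)\Big[\varepsilon+f_j(X_j)-f_j(x)-b_j(x)+\sum_{k\ne j}\big\{f_k(X_k)-\langle\kappa_k,f_k+b_k\rangle\big\}\Big]\Big)+\mathbb P_nS_j.$$

By normalization, the expression in braces is $\tilde V_k+W_k$. Hence

$$\{(I+\hat Q)(\hat f-f-b)\}_j=\xi_j+\frac{\mathbb P_nT_j}{\hat p_j}+\mathbb P_nS_j. \tag{4.7}$$

*Step 2. Fluctuations.* We show that

$$\|(\mathbb P_n-\mathbb E)T_j\|_\infty+|(\mathbb P_n-\mathbb E)S_j|=O_p(s_n). \tag{4.8}$$

Theorem 2.1(iii) gives $|G_j(x)|+h|G_j'(x)|\le C1\{|x-X_j|\le2h_j\}$. By Lemma 4.2, $G_j$ contributes $O_p(n^{-1/2})$.

By (4.2) with $W=1$, the term $b_j\kappa_j$ contributes $O_p(h/\sqrt{nh^{2+2\beta}})$.

For $\kappa_jW_k$, we have $|\mathbb E(V_k\mid X_k)|\le Ch$. Minkowski's inequality gives

$$\mathbb E\langle\kappa_k,b_k\rangle^2\le\|b_k\|_1^2\sup_y\mathbb E\kappa_k(y)^2\le Ch^{3-2\beta}\le Ch^2\tau(h)^2.$$

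Thus $\mathbb EW_k^2\le Ch^2\tau(h)^2$. By (4.2), this term contributes $O_p(h^{1/2}s_n)$.

The last display and Lemma 4.1(b) also give $\mathbb ES_j^2\le C\tau(h)^2$, so $S_j$ contributes $O_p(\tau(h)n^{-1/2})$. All four contributions are $O_p(s_n)$.

*Step 3. Means.* For a continuously differentiable $\psi$, put

$$B_k\psi(y)=\int_0^1L_k(y,u)\{f_k(u)-f_k(y)-b_k(y)\}\psi(u)\,du.$$

We condition on $\mathbf X$ and use Theorem 2.1(ii), the independence of the errors, and $\mathbb Ef_j(X_j)=0$. This gives

$$\begin{aligned}\mathbb ET_j(x)&=B_jp_j(x)+\sum_{k\ne j}\int_0^1L_j(x,t)\,\big\langle1,B_k[p_{jk}(t,\cdot)]\big\rangle\,dt,\\ \mathbb ES_j&=\langle1,B_jp_j\rangle.\end{aligned} \tag{4.9}$$

One Taylor expansion handles all of these terms. For $|u-y|\le2h_k$, the expression in braces in $B_k\psi$ equals

$$f_k'(y)\Big\{u-y-h_k\frac{\mu_{1,k}(y)}{\mu_{0,k}(y)}\Big\}+\frac12f_k''(y)\{(u-y)^2-\mu_2h_k^2\}+o(h^2),$$

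and $\psi(u)=\psi(y)+\psi'(y)(u-y)+o(h)$. The coefficient of $f_k'(y)$ is $O(h)$ and integrates to zero against $L_k(y,\cdot)$. Therefore, uniformly on $[0,1]$,

$$B_k\psi=h_k^2f_k'\psi'\Big(\mu_{2,k}-\frac{\mu_{1,k}^2}{\mu_{0,k}}\Big)+\frac12h_k^2f_k''\psi\,(\mu_{2,k}-\mu_2\mu_{0,k})+o(h^2).$$

This is $O(h^2)$ everywhere and equals $\mu_2h_k^2f_k'\psi'+o(h^2)$ on $I_{0k}$. The complement of $I_{0k}$ has length $4h_k$, so

$$\langle1,B_k\psi\rangle=\mu_2h_k^2\langle f_k',\psi'\rangle+o(h^2).$$

These estimates are uniform over $\psi=p_{jk}(t,\cdot)$, $t\in[0,1]$, because the derivatives of $p_{jk}$ are uniformly continuous. Inserting them into (4.9), we find

$$\mathbb ES_j=a_j+o(h^2),\qquad \sup_{I_{0j}}|\mathbb ET_j-p_j\Lambda_j|=o(h^2),\qquad \|\mathbb ET_j\|_\infty=O(h^2). \tag{4.10}$$

*Step 4. Inversion.* By (3.1), $\hat p_j=p_j+o_p(1)$ uniformly on $I_{0j}$. So (4.7), (4.8), (4.10) and (3.2) give

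$$(I+\hat Q)(\hat f-f-b)=\xi+(I+Q)\theta+e,$$

where each $e_j$ satisfies the two bounds in (3.3). Since the complement of $I_{0j}$ has length $4h_j$, it follows that $\|e\|_2=o_p(h^2)+O_p(s_n)$.

The remainder $r_n=\hat f-f-b-\xi-\theta$ now satisfies

$$(I+\hat Q)(r_n-e)=-\hat Q(\xi+e)-(\hat Q-Q)\theta.$$

The kernels of $Q$ are bounded, so (3.1) gives $\sup_{\|g\|_2\le1}\|\hat Qg\|_\infty=O_p(1)$. By Proposition 3.2 and (4.6),

$$\|r_n-e\|_\infty\le O_p(1)\big(\|\xi\|_2+\|e\|_2\big)+o_p(1)\|\theta\|_2=O_p(s_n)+o_p(h^2).$$

Hence $r_n$ satisfies (3.3). □

### 4.4. Proof of Corollary 3.5

In each case $h\asymp n^{-c}$, where $c(3+4\beta)<1$ and $c\le1/5<1-2/\alpha$. So Theorems 3.3 and 3.4 both apply. They bound the error by $O_p(h^2+s_n\sqrt{\log n})$ on $I_{0j}$, where $\mu_{1,j}=0$, and by $O_p(h+s_n\sqrt{\log n})$ elsewhere. It remains to note that $s_n\asymp h^2$ if $\beta\ne1/2$, and $s_n\asymp h^2\sqrt{\log n}$ if $\beta=1/2$. □

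### 4.5. Proof of Proposition 3.6

In this proof all quantities are built from $K_h^\circ$. We have $f_0=0$, $f_1=0$ and $f_2(y)=\cos(2\pi y)$. The bounds (4.2)–(4.4) and (4.6) remain valid, since their proofs did not use normalization.

With $W=f_2(X_2)-\langle\kappa_2,f_2\rangle$, the first equation of (2.5) reads

$$(\hat f_1+\bar Y)\hat p_1+\int_0^1\hat p_{12}(\cdot,y)\{\hat f_2(y)-f_2(y)\}\,dy=\mathbb P_n(\kappa_1W). \tag{4.11}$$

By (4.2) and (4.4), the $L_2$ norms of $\hat p_1$ and $\hat p_{12}$ are $O_p(1)$. Also $\bar Y=O_p(n^{-1/2})$. If (3.4) held, the left-hand side of (4.11) would therefore have $L_1$ norm $o_p(h)$.

By (4.2) and Lemma 4.1(b), the right-hand side differs from its mean by $O_p(s_n)=o_p(h)$ in $L_2$. To find the mean, write

$$\mathbb E(W\mid X_2=u)=f_2(u)\{1-w_h(u)\}+\int_0^1L_h^\circ(y,u)\{f_2(u)-f_2(y)\}\,dy.$$

The integral is $O(h)$ for all $u$. By the symmetry of $K*K$, it is $O(h^2)$ for $u\in[4h,1-4h]$. Its $L_1$ norm is thus $O(h^2)$.

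The function $1-w_h$ is nonnegative and supported within distance $h$ of $\{0,1\}$. Its integral is $\nu h$, where $\nu=\int|s|K(s)\,ds>0$. At $u=0$ and at $u=1$ we have $f_2(u)p(t,u)=1+\frac12\cos(2\pi t)$. Hence, uniformly for $x\in[2h,1-2h]$,

$$\mathbb E\{\kappa_1(x)W\}=\nu h\Big\{1+\frac12\cos(2\pi x)\Big\}+O(h^2). \tag{4.12}$$

The $L_1$ norm of this function is not $o(h)$, so (3.4) is impossible.

The rates in Corollary 3.5 of [3] would imply (3.4), because the boundary region has length $4h$. So would the expansion in Theorem 3.4 of [3], by (4.6), $\|b\|_2=O(h^{3/2})$ and $s_n\sqrt{\log n}=o(h)$. □

## 5. Concluding remarks

The proof of Theorem 3.4 uses the kernel only through Theorem 2.1 and the second-moment bounds of Lemma 4.1. It therefore applies to any other kernel with these properties. The choice (2.4) stays close to that of [3]. For $x\in[h,1-h]$, the difference between the two kernels is free of $x$ and has conditional mean zero given the true covariate. Some change is needed, because the bias (4.12) has order $h$ throughout the interior and is not constant in $x$.

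We have studied the solution of the backfitting equations and not the iteration used to compute it. As in [3], the error distributions are known and ordinary smooth. Estimated or supersmooth error distributions would require a replacement for Lemma 4.1.
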